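# The exact minimax risk of effective dimension reduction for sparse functional data

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how accurately the central subspace of a functional index model can be estimated when each trajectory is measured with error at a few random times. For Gaussian trajectories we find the local asymptotic minimax risk, including its constant, when the covariance, link, error variance and design density are all unknown. The constant is governed by an information function that accounts for the unknown covariance, whereas ignorance of the link costs nothing. A single estimator attains this risk without knowing the structural dimension or the smoothness of the index functions. Its first stage needs no Gaussian assumption, and improves the convergence rate known for functional cumulative slicing by a power of the sample size, to the best possible rate.

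*Some key words:* Adaptive estimation; Central subspace; Cumulative slicing; Pinsker constant; Semiparametric efficiency; Sparse functional data.

## 1. Introduction

Suppose that a scalar response depends on a random function $X\in H=L^2[0,1]$ through finitely many projections,

$$Y=g_0(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle;\epsilon),\tag{1}$$

where the link $g_0$ is unknown and $\epsilon$ is independent of $X$. The object of interest is the central subspace $\mathcal S=\mathrm{span}(\beta_1,\ldots,\beta_K)$. Ferré & Yao (2003) estimated it by extending the inverse regression of Li (1991) to complete trajectories. In longitudinal studies only a few noisy values of each trajectory are recorded. For such data Jiang et al. (2014) smoothed the inverse regression surface, and Yao et al. (2015) adapted the cumulative slicing of Zhu et al. (2010).

Let the covariance eigenvalues decay like $j^{-a}$, and the eigenbasis coefficients of the $\beta_k$ like $j^{-b}$. With optimal bandwidths and truncation level $s_n$, Theorem 3 of Yao et al. (2015) gives

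$$\|\hat\beta_k-\beta_k\|=O_{\rm p}\big(s_n^{3a/2+1}n^{-2/5}+s_n^{2a+3/2}n^{-1/3}+s_n^{1/2-b}\big),\tag{2}$$

which is at best of order $n^{-(2b-1)/(12a+6b+6)}$.

Sharper results are known in neighbouring problems. For complete trajectories, Chen et al. (2023) showed that the central subspace has the squared-error minimax rate $n^{-(2b-1)/(a+2b)}$, found for the linear model by Hall & Horowitz (2007). For the linear model with $N$ measurements per subject, Yan & Yao (2026a) obtained minimax prediction rates. Yan & Yao (2026b), in a framework with approximation conditions on the eigenfunctions, obtained the squared $L^2$ rate $n^{-(2b-1)/(a+2b)}+(nN)^{-(2b-1)/(2a+2b)}$. These results determine orders of magnitude. Meister (2011) found the sharp constant for the linear model with complete trajectories. We know of no sharp constant for a sparse design, even with a linear link.

Our main result, Theorem 2, gives this constant for model (1) with Gaussian trajectories and a fixed number of measurements. Sparsity creates two difficulties. The error in the covariance enters at first order, and the efficient use of the measurements depends on the law of indices that cannot be recovered for any subject. We deal with both through polynomial control variates, whose means depend on the link through finitely many estimable numbers. The pilot estimator required for this is of separate interest: Theorem 1 shows that it replaces (2) by the optimal rate under essentially the conditions of Yao et al. (2015).

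The shrinkage weights and the form of the least favourable prior are due to Pinsker (1980). The local formulation follows Golubev (1991), and an integrated inverse information appears in the heteroscedastic regression theory of Efromovich & Pinsker (1996). We also use one-step corrections and tangent space projections (Bickel et al., 1993), medians of means over many directions (Lugosi & Mendelson, 2019), and the selection principle of Goldenshluger & Lepski (2011).

## 2. Methodology

### 2·1. *The model*

We write $\|\cdot\|$ for $L^2$ and operator norms, $\|\cdot\|_{\rm H}$ for the Hilbert–Schmidt norm, and $(u\otimes v)w=\langle u,w\rangle v$. Operators on $H$ act componentwise on $H^K$. The covariance $\Sigma$ of $X$ has nonincreasing eigenvalues $\alpha_j$ and a complete orthonormal system of eigenfunctions $\phi_j$. The projectors onto $\mathrm{span}(\phi_1,\ldots,\phi_j)$ and $\mathcal S$ are $\Pi_j$ and $P$. Put $m_y=E\{X1(Y\le y)\}$ and $\Lambda=E(m_{\tilde Y}\otimes m_{\tilde Y})$, where $\tilde Y$ is a copy of $Y$.

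For each of $n$ independent and identically distributed subjects we observe $Y$, times $T=(T_1,\ldots,T_N)$, and measurements $U_j=X(T_j)+\varepsilon_j$. Fix $a>3$, $b>1/2$ and a constant $C_0$, and write $p=b-1/2$.

*Assumption* 1. The process is centred, $\sup_tE\{X^4(t)\}\le C_0$, and the partial derivatives of $\Sigma$ of order at most two are continuous and bounded by $C_0$.

*Assumption* 2. For $v\in H$, the conditional mean of $\langle v,X\rangle$ given the indices in (1) is linear. Moreover $K\le C_0$, the $K$th eigenvalue of $\Lambda$ is at least $1/C_0$, and $\langle\beta,\Sigma\beta\rangle\ge\|\beta\|^2/C_0$ for $\beta\in\mathcal S$.

*Assumption* 3. For $j\ge1$, $\alpha_j-\alpha_{2j}\ge j^{-a}/C_0$ and $\sum_{l\ge j}\|P\phi_l\|^2\le C_0j^{-2p}$.

*Assumption* 4. The number $N$, the sequence of times, the errors and $(X,Y)$ are mutually independent, and $\mathrm{pr}(N\ge2)\ge1/C_0$. The errors are independent and identically distributed with mean zero and variance $\sigma^2\le C_0$. The density $f_2$ of $(T_1,T_2)$ takes values in $[1/C_0,C_0]$ and has Lipschitz constant at most $C_0$.

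Denote this class of models by $\mathcal M$, and the density of $T_1$ by $f$. The restriction $a>3$ loses nothing. Indeed, Assumption 1 gives $E\|X'\|^2<\infty$, so cosine approximation gives $\sum_{l>j}\alpha_l=o(j^{-2})$ and hence $\alpha_j=o(j^{-3})$.

Assumption 3 is weaker than Assumptions 5 and 6 of Yao et al. (2015), and permits tied eigenvalues. The other assumptions are uniform versions of their explicit or implicit conditions, with one exception: we bound the fourth moment pointwise, where they bound its integral and the kurtosis of the scores. For elliptical processes, their conditions imply ours.

By Theorem 1 of Yao et al. (2015), linearity implies $m_y=\Sigma B_y$ for some $B_y\in\mathcal S$. Since $\langle B_y,\Sigma B_y\rangle=E\{\langle B_y,X\rangle1(Y\le y)\}\le\langle B_y,\Sigma B_y\rangle^{1/2}$, we have $\|B_y\|^2\le C_0$.

### 2·2. *A rate-optimal pilot estimator*

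Keep the first two measurements of each subject with $N\ge2$, and divide these subjects into four equal parts. The constants $C_1$ and $C_2$ below are sufficiently large and depend only on $C_0$. Any estimator whose definition fails is set to zero.

From the first part compute the smoothers $\bar f_2,\bar f,\bar\Sigma,\bar m_y$ described before Lemma A1. For any other subject, and $u,v\in H$, form

$$\langle u,\bar\Sigma v\rangle+\frac{u(T_1)v(T_2)\{U_1U_2-\bar\Sigma(T_1,T_2)\}}{\bar f_2(T_1,T_2)},\qquad
\langle u,\bar m_y\rangle+\frac{u(T_1)\{U_11(Y\le y)-\bar m_y(T_1)\}}{\bar f(T_1)}.\tag{3}$$

Given a subspace $\mathcal V$ of dimension $d$, take a $1/4$-net of its unit sphere with at most $9^d$ points. Split one part of the sample into $\lceil40(d+\log^2n)\rceil$ equal blocks and, for $u,v$ in the net, take the medians of the block averages of (3). Let $\check\Sigma_{\mathcal V}$ be a nonnegative self-adjoint operator on $\mathcal V$, and $\check m_{y,\mathcal V}$ an element of $\mathcal V$, whose bilinear and linear forms fit these medians best in the maximum norm. Write $e(d)=C_1\{(d+\log^2n)/n\}^{1/2}$.

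On the second part compute $\hat\Sigma=\check\Sigma_{\mathcal V_0}$, where $\mathcal V_0$ consists of the piecewise linear functions on $\lceil n^{1/5}\rceil$ equal intervals. Define $\hat\alpha_j,\hat\phi_j,\hat\Pi_j$ from $\hat\Sigma$, and let $\mathcal V_k$ be the range of $\hat\Pi_k$. Call $k$ admissible if $\hat\alpha_k\ge4\delta$, where $\delta=C_2n^{-2/5}$.

On the third part compute $\hat B_{y,k}=\check\Sigma_{\mathcal V_k}^{-1}\check m_{y,\mathcal V_k}$. With $\pi(k)=2(1+C_0^{1/2})e(k)/\hat\alpha_k$, let $\hat B_y$ correspond to the $k$ that minimizes

$$\max_{k'\ge k}\{\|\hat B_{y,k'}-\hat B_{y,k}\|-2\pi(k')\}_++2\pi(k),\tag{4}$$

both indices being admissible.

Finally, let $\hat L=\mathrm{ave}_i\,\hat B_{y_i}\otimes\hat B_{y_i}$, the average being over the responses $y_i$ of the fourth part. Let $\hat l_1,\ldots,\hat l_{\hat K}$ be its eigenvalues exceeding $1/\log n$. Let $\tilde\beta=(\tilde\beta_1,\ldots,\tilde\beta_{\hat K})^{\rm T}$ be corresponding orthonormal eigenfunctions, and $\tilde P$ the projector onto their span.

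### 2·3. *Efficient estimation for Gaussian trajectories*

*Assumption* 5. The process and the measurement errors are Gaussian, $N\ge\max(2,K)$ is a fixed integer, and the times are independent with density $f$.

Set aside four subsamples of size $\lfloor n/\log n\rfloor$, and call the rest the main sample. Apply § 2·2 to the first subsample, with its size in place of $n$, and use $\hat K$ for $K$ below. Let $c_i$ have components $\langle\hat B_{y_i},\tilde\beta_k\rangle/\hat l_k$, so that $\tilde\beta=\mathrm{ave}_i\,c_i\hat B_{y_i}$. Put

$$\psi(y)=\mathrm{ave}_i\,c_i1(y\le y_i),\qquad B=\mathrm{ave}_i\,c_iB_{y_i}\in\mathcal S^K,\qquad\gamma=E\{X\psi(Y)\}=\Sigma B.$$

Given $T$, the statistic $D=(U\psi(Y)^{\rm T},UU^{\rm T})$ has mean $\vartheta=(\Gamma,V)$, where $\Gamma_{jk}=\gamma_k(T_j)$ and $V_{jl}=\Sigma(T_j,T_l)+\sigma^21(j=l)$. Index the coordinates $\Gamma_{jk}$ and $V_{jl}$ $(j\le l)$ by $e$. Let $T_e$ be the one or two times on which coordinate $e$ depends, and write $e\ni1$ if $T_1$ is among them. From the second subsample compute the smoothers $\bar f,\bar\gamma,\bar\Sigma$ and a smoother of $E(U_1^2\mid T_1)$. These give an estimate $\bar\vartheta$.

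With $Z=\langle B,X\rangle$ and $\Omega=\mathrm{cov}(Z)$, we have

$$U\mid(Z,Y,T)\sim\mathcal N(\Gamma\Omega^{-1}Z,\;V-\Gamma\Omega^{-1}\Gamma^{\rm T}).\tag{5}$$

Consequently

$$E\{1(Y\le y)\exp(u^{\rm T}U)\mid T\}=\exp(u^{\rm T}Vu/2)\,\mathcal Z_y(\Gamma^{\rm T}u),\tag{6}$$

where $\mathcal Z_y(z)=E\{1(Y\le y)\exp(z^{\rm T}\Omega^{-1}Z-z^{\rm T}\Omega^{-1}z/2)\}$.

Let $\mathcal X$ be the countable set of finite linear combinations, with coefficients in $\mathbb Q^K$, of the functions $1(T\in\mathcal R)1(Y\le y)\prod_jU_j^{k_j}$, where $\mathcal R$ is a rational box and $y\in\mathbb Q$. For $\chi\in\mathcal X$, let $\zeta$ list the Taylor coefficients of the relevant $\mathcal Z_y$ up to the degree of $\chi$. Let $W$ list the products $1(Y\le y)\prod_jU_j^{k_j}$ for the same $y$ and up to the same degree. By (6),

$$E(W\mid T)=\mathcal F(\vartheta)\zeta,\qquad E(\chi\mid T)=F(T,\vartheta,\zeta),$$

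where $\mathcal F$ and $F$ are known and polynomial in $\vartheta$, and $F$ is linear in $\zeta$. Obtain $\bar\zeta$ by least squares regression of $W$ on $\mathcal F(\bar\vartheta)$ in the third subsample. Write $\bar F$ and $\partial_e\bar F$ for $F$ and $\partial F/\partial\vartheta_e$ at $(T,\bar\vartheta,\bar\zeta)$.

Let $\bar E$ denote expectation over independent times with density $\bar f$. The components of $t\mapsto\bar E\{F(T,\bar\vartheta,z)\mid T_1=t\}$, as $z$ varies, span a finite-dimensional subspace of $H$. Let $v^\circ$ be the projection of $v\in H$ onto its orthogonal complement, and define

$$\bar\xi=U_1\psi(Y)-\bar\gamma(T_1)-\frac1{N-1}\sum_{l=2}^N\{U_1U_l-\bar\Sigma(T_1,T_l)\}\frac{\tilde\beta(T_l)}{\bar f(T_l)},\tag{7}$$

$$\Xi_v=\frac{v(T_1)}{\bar f(T_1)}\bar\xi-\frac{v^\circ(T_1)}{\bar f(T_1)}(\chi-\bar F)+\sum_e\bar E\Big\{\frac{v^\circ(T_1)}{\bar f(T_1)}\partial_e\bar F\,\Big|\,T_e\Big\}(D_e-\bar\vartheta_e).\tag{8}$$

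The second term of (8) is a control variate, and the third removes its first-order bias. We estimate $\langle v,\Sigma(B-\tilde\beta)\rangle$ by

$$\hat R_\chi(v)=\langle v,\bar\gamma-\bar\Sigma\tilde\beta\rangle+\mathrm{ave}\,\Xi_v,$$

averaging over the main sample and over the $N$ cyclic relabellings of each subject's measurements. The candidate estimators of $B$ are

$$\hat\beta(\chi,w,k)=\sum_{j\le k}w(j/k)\{\langle\hat\phi_j,\tilde\beta\rangle+\hat\alpha_j^{-1}\hat R_\chi(\hat\phi_j)\}\hat\phi_j,\tag{9}$$

where $w(x)=\min\{1,(1+\eta)(1-x^{p'})_+\}$ with rational $\eta,p'>0$. Enumerate the pairs $(\chi,w)$ once and for all. Use the first $\lfloor\log n\rfloor$ pairs, and all admissible $k$ of the form $\lceil\exp(l/\log n)\rceil$ $(l=0,1,\ldots)$.

Let $\beta^\dagger$ be (9) computed on the fourth subsample with $\chi=0$, $w\equiv1$ and the largest admissible $k$. Select the candidate that minimizes

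$$\|\hat\beta(\chi,w,k)-\beta^\dagger\|^2+k/(n\hat\alpha_k^2\log n),\tag{10}$$

and let $\hat P$ be the projector onto the span of its components. Apart from the data, the construction uses only $C_0$. It is designed to show what is attainable, and we make no claim about its computational cost or small-sample behaviour.

## 3. Asymptotic properties

We say that an event holds with high probability if its complement has probability $O(n^{-k})$ for every $k$, uniformly over the class considered. Define

$$\rho=\min\Big\{\frac{2b-1}{5a},\ \frac{2b-1}{4(a+b)},\ \frac25\Big\}.$$

**Theorem 1.** (i) *Over $\mathcal M$, with high probability, $\hat K=K$ and*

$$\|\tilde P-P\|_{\rm H}+\big\|\mathrm{ave}_i\,(\hat\Sigma\hat B_{y_i})\otimes\hat B_{y_i}-\Sigma^{-1}\Lambda\big\|\le Cn^{-\rho}.$$

*In particular, $\sup_{\mathcal M}E\|\tilde P-P\|_{\rm H}^2=O(n^{-2\rho})$.*

(ii) *Fix $K\ge1$ and $N\ge2$, and let $C_0$ be sufficiently large. There is $c>0$ such that, for large $n$, every estimator $P'$ satisfies $\sup E\|P'-P\|^2_{\rm H}\ge cn^{-2\rho}$. The supremum may be restricted to Gaussian members of $\mathcal M$ with these $K$ and $N$, $\alpha_j=j^{-a}$ and $|\langle\beta_k,\phi_j\rangle|\le2^bj^{-b}$.*

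The directions in (2) are eigenfunctions of $\Sigma^{-1}\Lambda$, so part (i) gives them the rate $n^{-\rho}$ whenever their eigenvalues are simple. This is faster than (2) for all $a$ and $b$. For $a=4$ and $b=2$, the error falls from $n^{-1/22}$ to $n^{-1/8}$.

We now determine the risk exactly for $a/4<b<4a+5/2$, which is the interior of the range where the middle term defines $\rho$. Fix a model, called the centre, with covariance $\Sigma_0$ and projector $P_0$. Fix $Q>0$, and for any model put $\mathcal E=\sum_jj^{2p}\|P\phi_j\|^2$, with value $\mathcal E_0$ at the centre.

*Assumption* 6. The centre satisfies Assumptions 1–5 with $C_0/2$ in place of $C_0$, and has $\sigma^2>0$ and $\mathcal E_0+Q\le C_0$. Its eigenvalues are simple, with $j^a\alpha_j\to A\in(0,\infty)$. Its eigenfunctions satisfy $\sup_t\sum_{j\le k}\phi_j^2(t)=O(k)$, and there is a bounded density $\omega$ such that, for every bounded measurable $g$,

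$$\frac1k\sum_{j\le k}\int g\phi_j^2\to\int g\omega,\qquad\frac1k\sum_{j\le k}\|(I-\Pi_k)(g\phi_j)\|^2\to0.$$

These limits are of the type studied by Grenander & Szegő (1958). They hold with $\omega=1$ for the Fourier, sine and cosine bases, as one sees by approximating $g$ by trigonometric polynomials. They persist for uniformly bounded bases whose $j$th element is within $o(1)$ of the $j$th element of one of these. They are imposed only at the centre.

Let $r_n\to0$ with $r_n\ge1/\log n$. The neighbourhood $\mathcal M_n$ consists of all models satisfying Assumptions 1–5, with the same $K$ and $N$ as the centre, for which

$$(1-r_n)\Sigma_0\le\Sigma\le(1+r_n)\Sigma_0,\qquad\|P-P_0\|_{\rm H}\le r_n,\qquad\mathcal E\le\mathcal E_0+Q,$$

and the law of $(T,U,Y)$ is within $r_n$ in total variation of its law at the centre.

To define the information, take an orthonormal basis $\beta^0$ of the central subspace at the centre, and put $Z=\langle\beta^0,X\rangle$ and $\gamma=\Sigma_0\beta^0$. With the law of $(Z,Y)$ held fixed, (5) defines a parametric family for $(U,Y)$ indexed by $\vartheta$. Let $S_e$ be its scores at the true value of $\vartheta$ given $T$. For $x\in\mathbb R^K$, $d\in\mathbb R$ and $g\in H$, put

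$$S(x,d,g)=\sum_{k=1}^K(x_k+\langle g,\beta_k^0\rangle)S_{\Gamma_{1k}}+dS_{V_{11}}+\sum_{l=2}^Ng(T_l)S_{V_{1l}}.\tag{11}$$

Define a symmetric matrix $J(t)$ and a number $\tau$ by

$$x^{\rm T}J(t)x=Nf(t)\min_{d,g}E\{S(x,d,g)^2\mid T_1=t\},\qquad\tau=\int_0^1\mathrm{tr}\{J(t)^{-1}\}\omega(t)\,{\rm d}t.\tag{12}$$

A change of orthonormal basis conjugates $J$ and leaves $\tau$ unchanged. Lemma A5 shows that $0<\tau<\infty$.

**Theorem 2.** *Let $a/4<b<4a+5/2$, let Assumption 6 hold, and put*

$$R_n=\frac{2(2a+2p+1)}{2a+1}\,Q^{\frac{2a+1}{2a+2p+1}}\left\{\frac{p\,\tau}{(2a+p+1)(2a+2p+1)A^2\,n}\right\}^{\frac{2p}{2a+2p+1}}.$$

*Then, with the infimum taken over all estimators and $\hat P$ defined in § 2·3,*

$$\lim_{n\to\infty}R_n^{-1}\inf_{P'}\sup_{\mathcal M_n}E\|P'-P\|_{\rm H}^2=\lim_{n\to\infty}R_n^{-1}\sup_{\mathcal M_n}E\|\hat P-P\|_{\rm H}^2=1.$$

The same estimator works for every centre and every $(a,b,A,Q)$ covered by the theorem. Thus the structural dimension and truncation level, whose selection Yao et al. (2015) left open, can be chosen from the data without first-order loss.

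The models used for the lower bound share the link, eigenvalues, error variance and design density of the centre. Revealing all of these would therefore not reduce the asymptotic risk.

The unknown eigenfunctions enter through the minimum in (12). There $x$ is a change in $\Sigma\beta$ at time $t$ caused by changing $\beta$, while $g$ and $d$ are changes in $\Sigma(t,\cdot)$ and $\Sigma(t,t)$ that partly conceal it. This matters even for a linear link with normal error and $N=2$. In that case, if $\Theta$ is the precision matrix of $(U_1,U_2,Y)$ given $T$, then $E(S_{\Gamma_{11}}S_{V_{12}}\mid T)=\Theta_{11}\Theta_{23}+\Theta_{12}\Theta_{13}$. If this vanished identically, so would $\Theta_{22}\Theta_{13}+\Theta_{12}\Theta_{23}$ by symmetry, forcing $\Theta_{13}=\Theta_{23}=0$ and contradicting Assumption 2. Hence $d=0$, $g=0$ fails to attain the minimum on a nonempty open set of times.

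## Appendix

### *Auxiliary lemmas*

Constants $c,C>0$ may change from line to line. Let $\bar f_2$ be a histogram with cells of side of order $n^{-1/4}$, and $\bar f$ its first marginal. To estimate a regression function of $T_1$ or $(T_1,T_2)$, divide the sample into $\lceil\log^2n\rceil$ equal groups. In each group fit an affine function by least squares on each cell of a grid of side $h\asymp n^{-1/6}$, in coordinates centred and scaled to the cell. Then take coefficientwise medians over the groups. We symmetrize $\bar\Sigma$.

**Lemma A1.** *Under Assumption 4, with high probability the density estimators have uniform error $O(n^{-1/4}\log n)$. If the regression function has bounded second derivatives and the conditional variance is bounded, its estimator has uniform error $O(n^{-1/3}\log n)$ with high probability.*

*Proof.* The first claim follows from the Lipschitz bound and Bernstein's inequality. For a given group and cell, the expected number of observations is at least $cn^{2/3}/\log^2n$. By Chebyshev's inequality, with probability at least $3/4$ the normalized Gram matrix is bounded below and the fitted coefficients are within $C(h^2+n^{-1/3}\log n)$ of the Taylor coefficients. By Hoeffding's inequality, the medians violate this bound with probability at most $\exp(-\log^2n/8)$. Sum over the cells. □

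The lemma applies to $\Sigma$ and $m_y=\Sigma B_y$. In § 2·3 it also applies to $\gamma$ and $E(U_1^2\mid T_1)$, provided the $c_i$ are bounded.

**Lemma A2.** *Let $\mathcal V$ have dimension $d\le n^{1/2}$ and projector $\Pi$, and be independent of the part used for the medians. For each $y$, with high probability,*

$$\|\check\Sigma_{\mathcal V}-\Pi\Sigma\Pi\|\le e(d),\qquad\|\check m_{y,\mathcal V}-\Pi m_y\|\le e(d).$$

*Proof.* Condition on smoothers satisfying Lemma A1. For unit $u,v$, the statistics (3) have bounded variance. Their biases for $\langle u,\Sigma v\rangle$ and $\langle u,m_y\rangle$ are bounded by a constant times the product of a density error and a regression error, which is $o(n^{-1/2})$.

Each block average is therefore within $e(d)/4$ of its target with probability at least $3/4$, if $C_1$ is large. By Hoeffding's inequality, the same bound holds for all the medians except with probability at most $2\cdot81^d\exp(-5d-5\log^2n)$. The fitted forms are then within $e(d)/2$ of the true forms on the net. Passing from the net to the sphere costs a factor of at most two. □

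**Lemma A3.** *Under Assumption 3, suppose that $\hat\Sigma\ge0$ and $\|\hat\Sigma-\Sigma\|\le\delta\le k^{-a}/(5C_0)$. Then, for unit $\beta\in\mathcal S$,*

$$\|(I-\hat\Pi_k)\Pi_{\lfloor k/2\rfloor}\beta\|\le C\delta\sum_{l\ge0:\,2^l\le k}2^{l(a-p)}.$$

*Proof.* For $j\le k/2$, Weyl's inequality gives $\alpha_j-\hat\alpha_{k+1}\ge\alpha_j-\alpha_{2j}-\delta\ge cj^{-a}$. The operator $G=(I-\hat\Pi_k)\Pi_j$ satisfies $\|G\Sigma-\hat\Sigma G\|\le\delta$, $\|G\Sigma\|\ge\alpha_j\|G\|$ and $\|\hat\Sigma G\|\le\hat\alpha_{k+1}\|G\|$. Hence $\|G\|\le C\delta j^a$. Apply this to the dyadic blocks of $\Pi_{\lfloor k/2\rfloor}\beta$, the $l$th of which has norm at most $C2^{-lp}$. □

For a function $u$ on $[0,\infty)$, write $u_s=\sum_ju(j/s)\phi_j\otimes\phi_j$. Let $u_s^0$ and $\hat u_s$ be the same operator formed from $\Sigma_0$ and $\hat\Sigma$. Let $M_g$ denote multiplication by a scalar or matrix function $g$. For sequences of operators with bounded norms, write $G\approx G'$ if $\|G-G'\|_{\rm H}=o(s^{1/2})$.

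**Lemma A4.** *Let Assumption 6 hold and let $s\to\infty$.*

(i) *If $u$ is piecewise continuous with compact support and $g$ is bounded, then $u_s^0M_g\approx M_gu_s^0$. For scalar or square $g$, $s^{-1}\mathrm{tr}(u_s^0M_g)\to\int u\int\mathrm{tr}(g)\omega$.*

(ii) *Suppose that $u$ is also continuous, the model is in $\mathcal M_n$, $\hat\Sigma\ge0$ and $\|\hat\Sigma-\Sigma\|=o(s^{-a})$. Then $\|\hat u_s-u_s\|+\|u_s-u_s^0\|\to0$.*

*Proof.* For the indicator of $[0,x]$, part (i) is Assumption 6. Linearity and uniform approximation by step functions give the general case.

For (ii), put $\lambda=As^{-a}$. The three operators $\lambda(\Sigma'+\lambda)^{-1}$, for $\Sigma'=\hat\Sigma,\Sigma,\Sigma_0$, differ by $o(1)$ in norm. This follows from the resolvent identity and the operator inequalities defining $\mathcal M_n$. By the min–max principle, the eigenvalue of each that corresponds to index $j$ is $x^a/(1+x^a)+o(1)$ with $x=j/s$, uniformly in $j$.

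Write $u(x)=\tilde u\{x^a/(1+x^a)\}$, with $\tilde u$ continuous on $[0,1]$ and $\tilde u(1)=0$. Each operator in the claim then equals $\tilde u\{\lambda(\Sigma'+\lambda)^{-1}\}+o(1)$. Uniform polynomial approximation of $\tilde u$ completes the proof. □

The last lemma concerns the centre only. Let $\psi_0$ be any bounded function with $E\{Z\psi_0(Y)^{\rm T}\}=\Omega$. One exists because $\Lambda$ has rank $K$, so that the vectors $E\{Z1(Y\le y)\}$ span $\mathbb R^K$. Define $D$ using $\psi_0$, and let $\xi$ be (7) with $\psi_0,\Sigma_0\beta^0,\Sigma_0,\beta^0,f$ in place of their estimates. For square-integrable $\chi$, put

$$\xi_\chi=\xi-\chi+E(\chi\mid T)+\sum_{e\ni1}E(\chi S_e\mid T_e)(D_e-\vartheta_e),\qquad\kappa_\chi(t)=\frac{E(|\xi_\chi|^2\mid T_1=t)}{Nf(t)}.$$

**Lemma A5.** (i) *The matrix $J(t)$ is continuous and positive definite on $[0,1]$.*

(ii) *Define $J_q$ as in (12), but with $g\in\mathrm{span}(\phi_1,\ldots,\phi_q)$ and $d=2g(t)$. The minimizer is $g=\sum_{l\le q}\{g_l(t)^{\rm T}x\}\phi_l$ for continuous functions $g_l$, and $\tau_q=\int\mathrm{tr}(J_q^{-1})\omega\to\tau$ as $q\to\infty$.*

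(iii) *We have $\inf_{\chi\in\mathcal X}\int\kappa_\chi\omega\le\tau$.*

*Proof.* The covariance in (5) is at least $\sigma^2I$. The $S_e$ are conditional expectations of the scores with $Z$ observed, which are quadratic in the Gaussian vector $(Z,U)$. By dominated convergence, the family is continuously differentiable in quadratic mean near the compact set of true values of $\vartheta$. Its information matrix is thus continuous and bounded there. Since $D$ is unbiased throughout the family,

$$E\{(D_e-\vartheta_e)S_{e'}\mid T\}=1(e=e').\tag{A1}$$

As $\mathrm{cov}(D\mid T)$ is bounded, the information is also bounded below. The quadratic form in (12) is therefore bounded and coercive on $\mathbb R^K\times\mathbb R\times H$, and continuous in $t$. This proves (i) and the first claim of (ii).

For almost every $t$, $\sum_l\phi_l^2(t)=\infty$. Otherwise multiplication by the indicator of some set of positive measure would be Hilbert–Schmidt, although it is a projector of infinite rank. At such $t$, evaluation is an unbounded functional on the span of the $\phi_l$, so the pairs $(2g(t),g)$ are dense in $\mathbb R\times H$. Hence $J_q(t)\downarrow J(t)$, and monotone convergence completes (ii).

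For (iii), let $\xi^*$ be the componentwise projection of $\xi$ onto the closed space of scores (11), conditionally on $T_1=t$. It is measurable, since its parameters $(x,d,g)$ depend continuously on $t$. By (A1),

$$E\{\xi S(x,d,g)\mid T_1\}=x+\langle g,\beta^0\rangle-\langle g,\beta^0\rangle=x.$$

It follows that

$$E(\xi_k^{*2}\mid T_1=t)=\max_x\Big\{2x_k-\frac{x^{\rm T}J(t)x}{Nf(t)}\Big\}=Nf(t)\{J(t)^{-1}\}_{kk}.$$

The residual $\chi^*=\xi-\xi^*$ has mean zero given $T$, is symmetric in measurements $2,\ldots,N$, and is orthogonal to (11) given $T_1$. Therefore $E(\chi^*S_e\mid T_e)=0$ for every $e\ni1$. This gives $\xi_{\chi^*}=\xi^*$ and $\kappa_{\chi^*}=\mathrm{tr}(J^{-1})$.

The map $\chi\mapsto\xi_\chi$ is continuous in $L^2$, because $S_e$ and $D_e$ have bounded second moments given $T$. Finally, $\mathcal X$ is dense in $L^2$. Indeed, if $h$ is orthogonal to all its generators, each signed measure $E\{h1(T\in\mathcal R)1(Y\le y);U\in\cdot\}$ has a finite moment generating function and zero moments. These measures vanish, so $h=0$. Since $\omega$ is bounded, (iii) follows. □

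### *Proofs of the theorems*

*Proof of Theorem* 1(i). With high probability each part has size at least $cn$. The bound on the second derivatives shows that compressing $\Sigma$ to $\mathcal V_0$ changes it by $O(n^{-2/5})$. For large $C_2$, Lemma A2 thus gives $\|\hat\Sigma-\Sigma\|\le\delta$, and $e(k)\le\delta$ for all admissible $k$. By a union bound, we may assume that Lemma A2 also holds for all these $\mathcal V_k$ and all $y_i$.

Fix $y=y_i$ and write $\check\Sigma,\check m$ for the estimators on $\mathcal V_k$. Then $\check\Sigma\ge\hat\alpha_k-2\delta\ge\hat\alpha_k/2$ on $\mathcal V_k$, and

$$\check\Sigma(\hat B_{y,k}-\hat\Pi_kB_y)=(\check m-\hat\Pi_km_y)+(\hat\Pi_k\Sigma\hat\Pi_k-\check\Sigma)\hat\Pi_kB_y+\hat\Pi_k(\Sigma-\hat\Sigma)(I-\hat\Pi_k)B_y.$$

Hence $\|\hat B_{y,k}-B_y\|\le\mu(k)+\pi(k)$, where $\mu(k)=(3/2)\|(I-\hat\Pi_k)B_y\|$.

Since $\mu$ decreases and $\pi$ increases, criterion (4) at $k$ is at most $2\mu(k)+2\pi(k)$. The distance between two of the estimators is at most the sum of their criteria. Therefore

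$$\|\hat B_y-B_y\|\le5\min_k\{\mu(k)+\pi(k)\}.$$

Take $k=\lfloor c\min(n^{1/(2a+2b)},n^{2/(5a)})\rfloor$, with $c$ small enough for Lemma A3. This index is admissible, and $\pi(k)\le Ck^{a+1/2}n^{-1/2}\le Ck^{-p}$. Lemma A3 and Assumption 3 give

$$\mu(k)\le Ck^{-p}+C\delta\sum_{2^l\le k}2^{l(a-p)}\le C(k^{-p}+\delta).$$

When $a=p$, the last step uses $\delta\log n=o(n^{-1/4})$ and $k^{-p}\ge n^{-1/4}$. Thus $\max_i\|\hat B_{y_i}-B_{y_i}\|\le Cn^{-\rho}$.

The operator $L=E(B_{\tilde Y}\otimes B_{\tilde Y})$ has range in $\mathcal S$ and satisfies $\Sigma L\Sigma=\Lambda$. Its $K$th eigenvalue is therefore bounded below. Hoeffding's inequality in the finite-dimensional space $\mathcal S$ gives $\|\hat L-L\|_{\rm H}\le Cn^{-\rho}$ with high probability. The Weyl and Davis–Kahan inequalities yield the claims for $\hat K$ and $\tilde P$.

The remaining bound follows in the same way from $\Sigma^{-1}\Lambda=E\{(\Sigma B_{\tilde Y})\otimes B_{\tilde Y}\}$. The loss never exceeds $Cn$, so the exceptional event is negligible in expectation. □

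*Proof of Theorem* 1(ii). Let $\phi_j$ be periodized, compactly supported, twice continuously differentiable orthonormal wavelets (Daubechies, 1992), with $\phi_1=1$. For $q$ a power of two,

$$\sup_t\sum_{q<j\le2q}|\phi_j^{(i)}(t)|\le Cq^{i+1/2}\qquad(i=0,1,2).\tag{A2}$$

Since $a>3$, the kernel $\Sigma_*=\sum_jj^{-a}\phi_j\otimes\phi_j$ is twice continuously differentiable.

Take Gaussian $X$, independent uniform times, standard normal errors, and $\beta_k=\phi_k$ for $2\le k\le K$. Let $Y$ label the orthant containing $Y^*=\langle\beta,X\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,I_K)$. In both families below, the indices are independent with variances bounded above and below. The functions $E\{X\,\mathrm{sgn}(Y_k^*)\}$ are orthogonal with norms bounded below, so Assumption 2 holds.

Given $T$, the vector $(U,Y^*)$ is centred Gaussian with covariance at least $I$. The Kullback–Leibler divergence between two such laws is at most half the squared Frobenius distance between their covariances. Also $P\phi_1=\beta_1/\|\beta_1\|^2$, where $\|\beta_1\|$ is bounded and constant within each family, so it suffices to bound the risk for $\beta_1$.

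We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. If $M$ coefficients equal $\pm\lambda$, and changing one sign gives a divergence of at most one for the whole sample, then the maximal squared risk is at least $cM\lambda^2$.

First take $\Sigma=\Sigma_*$, a power of two $q\asymp n^{1/(2a+2b)}$, and $\beta_1=\phi_1+\eta q^{-b}\sum_{q<j\le2q}\pm\phi_j$. One sign change alters $\Sigma\beta_1$ by $O(\eta n^{-1/2})$. For small $\eta$, we obtain the lower bound $cq^{-2p}\asymp n^{-(2b-1)/(2a+2b)}$.

The second family uses rotations into a high-frequency block, a device used for eigenfunctions by Yan & Yao (2026b). Take powers of two $M\asymp n^{1/5}$ and $q$ with $K\le q\le M^{2/a}$, and put

$$u=q^{-1/2}\sum_{q<j\le2q}\phi_j,\qquad h=M^{-1/2}\sum_{M<j\le2M}\pm\phi_j.$$

Let $O$ rotate the plane of $u$ and $h$ through the acute angle with sine $\eta q^aM^{-2}$, and fix its orthogonal complement. Set $\Sigma=O\Sigma_*O^*$ and $\beta_1=O(\phi_1+q^{-p}u)$. Rotation preserves the eigenvalues and the eigenbasis coefficients, so these are as required.

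The kernel $\Sigma-\Sigma_*$ is a linear combination of tensor products of $u$, $q^a\Sigma_*u$, $h$ and $M^a\Sigma_*h$. Its coefficients do not depend on the signs. They are $O(\eta M^{-2})$ for products involving either of the last two functions, and $O(q^{-a})$ otherwise. By (A2), the $i$th derivatives of the first two functions are $O(q^i)$, and those of the last two are $O(M^i)$. Hence Assumption 1 holds.

One sign change alters the kernel and its diagonal by $O(\eta M^{-5/2})$ in $L^2$. The same is true of $\Sigma\beta_1$, which depends on the signs only through a term $O(\eta M^{-2})h$. Assouad's lemma gives the bound $cq^{2(a-p)}M^{-4}$. A constant $q$ gives $cn^{-4/5}$, and $q\asymp M^{2/a}$ gives $cn^{-4p/(5a)}$. □

*Proof of Theorem* 2. Define $s$ by

$$\tau c_*s^{2a+2p+1}=nA^2Q,\qquad c_*=\int_0^1x^{2a+p}(1-x^p)\,{\rm d}x=\frac p{(2a+p+1)(2a+2p+1)}.\tag{A3}$$

Direct integration gives

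$$\frac{R_n}2=\frac{\tau s^{2a+1}}{nA^2}\int_0^1x^{2a}(1-x^p)\,{\rm d}x=Qs^{-2p}+\frac{\tau s^{2a+1}}{nA^2}\int_0^1x^{2a}(1-x^p)^2\,{\rm d}x.\tag{A4}$$

In § 2·3, $\delta\asymp(n/\log n)^{-2/5}$. The two restrictions on $b$ imply that, for some $c>0$,

$$\delta s^a+\delta s^p=O(n^{-c}).\tag{A5}$$

Parts (a)–(e) prove the upper bound for $\hat P$, and parts (f)–(h) prove the lower bound for all estimators.

(a) *Reduction to convergent pilots.* The proof of Theorem 1 and Lemma A1 show that, with high probability, $\hat K=K$, the $c_i$ are bounded, and

$$\|\hat\Sigma-\Sigma\|\le\delta,\quad\|\tilde\beta-B\|\le s^{-p}\log n,\quad\|\bar f-f\|_\infty\le n^{-1/5},\quad\|\bar\vartheta-\vartheta\|_\infty\le n^{-1/3}\log^2n.\tag{A6}$$

In particular $B$ is asymptotically orthonormal. By Assumption 2, $\Omega$ and the Gram matrix of $\gamma$ are bounded below, and $\zeta$ is bounded for each fixed $\chi$.

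By (6), $\mathcal F(\vartheta)$ is injective whenever $\Gamma$ has rank $K$. Moreover,

$$\int\big[\det\{\gamma_k(t_j)\}_{j,k\le K}\big]^2\,{\rm d}t_1\cdots{\rm d}t_K=K!\det(\langle\gamma_k,\gamma_l\rangle)\ge c.$$

As $N\ge K$ and $\vartheta$ is bounded, the least singular value of $\Gamma$ exceeds $c$ with probability at least $c$. Compactness gives $E(\mathcal F^{\rm T}\mathcal F)\ge cI$. All moments of $W$ are bounded, so the normal equations, (A6) and Rosenthal's inequality give

$$|\bar\zeta-\zeta|\le n^{-3/10}\tag{A7}$$

with high probability for each fixed $\chi$. If $q_n\to\infty$ slowly enough, all these bounds hold simultaneously for the first $q_n$ functions $\chi$, outside an event of probability at most $n^{-2}$. That event contributes $o(R_n)$ to the risk.

Take any sequence of models in $\mathcal M_n$, and any realizations of the first three subsamples satisfying these bounds, and condition on them. It suffices to show that every subsequence has a further subsequence along which the conditional risk is at most $\{1+o(1)\}R_n$.

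We may therefore assume that $\tilde\beta$ and $B$ converge to an orthonormal basis $\beta^0$ at the centre. By Helly's theorem, we may also assume that $\psi\to\psi_0$ pointwise and boundedly. Total variation convergence and the Gaussian moment bounds give $E(X\psi_0)=\Sigma_0\beta^0$ at the centre, so $\psi_0$ is as required for Lemma A5. They also show that $f$ and $\vartheta$ converge to their values at the centre in $L^1$, and hence uniformly by the Lipschitz bounds. Finally, $\zeta=\{E(\mathcal F^{\rm T}\mathcal F)\}^{-1}E(\mathcal F^{\rm T}W)$ converges to its value at the centre.

Fix $\chi\in\mathcal X$ and a weight $w$ with $p'\ge p$. Choose $k$ in the grid with $k/s\to1$. By (A5), $k$ is eventually admissible, so $\hat\beta=\hat\beta(\chi,w,k)$ is eventually a candidate.

(b) *The mean of the correction.* We claim that

$$|E\hat R_\chi(v)-\langle v,\Sigma(B-\tilde\beta)\rangle|\le Cn^{-1/2}\|v\|.\tag{A8}$$

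By (A6), the first term of (8) has mean $\langle v,\gamma-\bar\gamma-(\Sigma-\bar\Sigma)\tilde\beta\rangle+O(n^{-1/2}\|v\|)$. For the other terms, Taylor expansion gives, uniformly in $T$,

$$E(\chi\mid T)-\bar F=\sum_e\partial_e\bar F\,(\vartheta_e-\bar\vartheta_e)+F(T,\bar\vartheta,\zeta-\bar\zeta)+O(n^{-3/5}).$$

Both leading terms are $O(n^{-3/10})$, as is $E(D_e\mid T)-\bar\vartheta_e$. Replacing expectation over $T$ by $\bar E$ therefore costs $O(n^{-3/10-1/5}\|v\|)$. Under $\bar E$, the sum over $e$ cancels against the third term of (8), because $\vartheta_e-\bar\vartheta_e$ is a function of $T_e$. The term in $\zeta-\bar\zeta$ vanishes by the definition of $v^\circ$. This proves (A8).

Insert (A8) in (9) and use $\hat\alpha_k^{-1}=O(s^a)$. By (A5) and (A6),

$$\|E\hat\beta-\hat w_kB\|\le Cs^a(\delta\|B-\tilde\beta\|+n^{-1/2})=o(s^{-p}).\tag{A9}$$

(c) *The bias.* The weight equals one on some interval $[0,\eta']$. Put $k_1=\lfloor\eta'k\rfloor$ and $k_2=\lfloor k_1/2\rfloor$. Lemma A3 and (A5) give

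$$\|(I-\hat w_k)\Pi_{k_2}B\|\le\|(I-\hat\Pi_{k_1})\Pi_{k_2}B\|\le C\delta(1+s^{a-p})\log n=o(s^{-p}).$$

The remainder $(I-\Pi_{k_2})B$ has norm $O(s^{-p})$. On it, Lemma A4(ii) allows us to replace $\hat w_k$ by $w_k$ at cost $o(s^{-p})$.

Since $\Sigma_0$ has simple eigenvalues, every fixed partial sum of $\mathcal E$ converges to the corresponding partial sum of $\mathcal E_0$. Hence $\sum_{j>k_2}j^{2p}\|P\phi_j\|^2\le Q+o(1)$. Using $0\le1-w(x)\le x^p$, the asymptotic orthonormality of $B$, and (A9), we obtain

$$\|E\hat\beta-B\|^2\le\{Q+o(1)\}s^{-2p}.\tag{A10}$$

(d) *The variance.* Write $\Xi_v=v(T_1)\bar\xi_\chi/\bar f(T_1)+\mathcal Kv$, where

$$\bar\xi_\chi=\bar\xi-\chi+\bar F+\sum_{e\ni1}\bar E(\partial_e\bar F\mid T_e)(D_e-\bar\vartheta_e).$$

As a map from $H$ to square-integrable random vectors, $\mathcal K$ has bounded Hilbert–Schmidt norm. The part due to $v-v^\circ$ has bounded rank and bounded norm. Each term with $T_1$ absent from $T_e$ involves an integral operator with the bounded kernel $\bar E(\partial_e\bar F\mid T_1=t,T_e)$.

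Now expand the second moment of the cyclic average of $v(T_1)\bar\xi_\chi/\bar f(T_1)$. The diagonal terms sum to $\int v^2\bar\kappa$, where

$$\bar\kappa(t)=f(t)E(|\bar\xi_\chi|^2\mid T_1=t)/\{N\bar f(t)^2\}$$

is uniformly bounded. The cross terms form a quadratic form in $v$ whose kernel is bounded by $C\{1+|\tilde\beta(t)|\}\{1+|\tilde\beta(t')|\}$. This kernel also has bounded Hilbert–Schmidt norm. When we sum over $v=\hat\phi_1,\ldots,\hat\phi_k$ with bounded weights, the cross terms and $\mathcal K$ thus contribute only $O(k^{1/2})$.

Uniformly in $j\le k$, we have $(k^a\hat\alpha_j)^{-1}=(j/k)^a/A+o(1)$. The main sample has size $n\{1+o(1)\}$. With $u(x)=x^{2a}w(x)^2$, it follows that

$$E\|\hat\beta-E\hat\beta\|^2\le\frac{k^{2a}}{nA^2}\{\mathrm{tr}(\hat u_kM_{\bar\kappa})+o(k)\}.$$

At the centre, $\partial_eF=E(\chi S_e\mid T)$. The convergences in (a) therefore give $E|\bar\xi_\chi-\xi_\chi|^2\to0$. The variable $|\xi_\chi|^2$ is bounded by $1+\sum_l|\beta^0(T_l)|^2$ times a polynomial in $U$, and so is uniformly integrable along the sequence. Total variation convergence now gives $\bar\kappa\to\kappa_\chi$ in $L^1$.

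By Lemma A4(ii), we may replace $\hat u_k$ in the trace by $u_k^0$, since both have rank at most $k$. The bound $\sum_{j\le k}\phi_j^2=O(k)$ at the centre then allows us to replace $\bar\kappa$ by $\kappa_\chi$. Lemma A4(i) yields

$$E\|\hat\beta-E\hat\beta\|^2\le\frac{s^{2a+1}}{nA^2}\Big\{\int_0^1x^{2a}w(x)^2\,{\rm d}x\int\kappa_\chi\omega+o(1)\Big\}.\tag{A11}$$

(e) *Selection.* Condition also on the main sample. Let $d$ be the normalized difference between $\hat\beta$ and another candidate, and let $k'\ge k$ be the larger of their truncation levels. Put $v=\hat\Sigma^{-1}d\in\mathcal V_{k'}^K$, so that $\|v\|\le\hat\alpha_{k'}^{-1}$. If $\hat R^\dagger$ denotes $\hat R_0$ computed on the fourth subsample, then

$$\langle d,\beta^\dagger-B\rangle=\sum_{l=1}^K\big[\{\hat R^\dagger(v_l)\}_l-\langle v_l,\Sigma(B_l-\tilde\beta_l)\rangle\big]+\langle v,(\Sigma-\hat\Sigma)(B-\tilde\beta)\rangle.$$

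Unit vectors in $\mathcal V_0$, including the $\tilde\beta_l$, are uniformly $O(n^{1/10})$. For such a test function and $\chi=0$, (8) has bounded variance and subexponential norm $O(n^{1/5})$. Truncate it at $n^{1/5}\log^2n$, and apply Bernstein's inequality and (A8). With high probability, simultaneously for the $O(\log^3n)$ candidates,

$$|\langle d,\beta^\dagger-B\rangle|\le C\hat\alpha_{k'}^{-1}(n^{-1/2}\log^2n+\delta s^{-p}\log n)\le z(k'),\qquad z(j)=\frac{(j/n)^{1/2}}{\hat\alpha_j\log n}.$$

The last inequality uses (A5) and $s^{-a-p}\asymp(s/n)^{1/2}$.

The penalty in (10) is $z(k)^2\log n$. Let $\hat k$ be the selected level, and let $\hat\ell$ and $\ell$ be the distances from $B$ of the selected candidate and of $\hat\beta$. Then

$$\hat\ell^2+z(\hat k)^2\log n\le\ell^2+z(k)^2\log n+2(\hat\ell+\ell)\{z(\hat k)+z(k)\}.$$

The last term is at most $4(\hat\ell^2+\ell^2)/\log n+\{z(\hat k)^2+z(k)^2\}\log n$. Hence $\hat\ell^2\le\{1+o(1)\}\ell^2+o(s^{-2p})$.

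Since $\hat P$ has rank at most $K$ and $B$ is an asymptotically orthonormal basis of $\mathcal S$,

$$\|\hat P-P\|_{\rm H}^2\le2\|(I-\hat P)P\|_{\rm H}^2\le\{2+o(1)\}\|(I-\hat P)B\|^2\le\{2+o(1)\}\hat\ell^2.$$

Combine this with (A10) and (A11), and let $n\to\infty$. Then let $w$ approach $(1-x^p)_+$ and take the infimum over $\chi$. Lemma A5(iii) and (A4) give the upper bound.

(f) *A least favourable family.* From now on, $X,\alpha_j,\phi_j$ and $\Omega$ refer to the centre. Fix $q$, $\eta\in(0,1)$, and a continuous $u\ge0$ supported in $[\eta,1]$ with $u(x)^2\le x^{-p}-1$ there. Let $\Pi$ project onto $\mathcal W=\mathrm{span}(\phi_j:\eta s\le j\le s)$.

Let $z\in\mathcal W^K$ have independent coordinates with a common smooth, compactly supported density of mean zero, variance one and Fisher information $i_0$. We can take $i_0$ arbitrarily close to one. Put

$$\theta=Gz,\qquad G=n^{-1/2}\Sigma_0^{-1}u_s^0M_{J_q^{-1/2}}\Pi.$$

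Then $\theta\in\mathcal W^K$ and $\|\theta\|\le Cs^{-p}$. All bounds below are uniform over this ball. With the functions $g_l$ of Lemma A5(ii), define

$$h_l=\Pi(g_l^{\rm T}\Sigma_0\theta),\qquad\mathcal A=\sum_{l\le q}\alpha_l^{-1}(\phi_l\otimes h_l-h_l\otimes\phi_l),\qquad O=\exp(\mathcal A).$$

The operator $O$ is orthogonal. Take the predictor $OX$ and the index functions

$$\beta^\theta=\Omega^{1/2}\Omega_\theta^{-1/2}O(\beta^0+\theta),\qquad\Omega_\theta=\mathrm{cov}(\langle\beta^0+\theta,X\rangle),$$

and retain the link, $\sigma^2$ and $f$. The joint law of the indices and $Y$ is unchanged, so the conditional law of the data stays in the parametric family (5).

We check membership of $\mathcal M_n$. The covariance $\Sigma^\theta=O\Sigma_0O^*$ has the eigenvalues of $\Sigma_0$. Since $\|\Sigma_0^{-1}h_l\|=O(s^{-p})$, we have $O=I+\Sigma_0G_1$ with $\|G_1\|=O(s^{-p})$. Consequently $\Sigma^\theta-\Sigma_0=\Sigma_0G_2\Sigma_0$, with $G_2$ self-adjoint and $\|G_2\|=O(s^{-p})$. This difference lies between $\pm Cs^{-p}\Sigma_0$. Its kernel $\langle\Sigma_0(t,\cdot),G_2\Sigma_0(t',\cdot)\rangle$ is uniformly $O(s^{-p})$, as are its derivatives up to order two.

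The changes in $P$, $\Lambda$ and $\vartheta$, and hence the total variation distance, are also $O(s^{-p})$. By the slack in Assumption 6, it remains only to check that $\mathcal E\le\mathcal E_0+Q$; this also implies the tail bound in Assumption 3.

Rotation does not affect $\mathcal E$, and the tail of the series for $\mathcal E_0$ tends to zero. The Cauchy–Schwarz inequality thus gives

$$\mathcal E=\mathcal E_0+\sum_jj^{2p}|\langle\phi_j,\theta\rangle|^2+o(1).$$

The sum is a quadratic form in $z$ with norm $O(1/s)$ and rank $O(s)$, so its variance is $O(1/s)$. By Lemma A4(i) and (A3), its mean tends to

$$\frac{Q\tau_q}{\tau c_*}\int_0^1x^{2a+2p}u(x)^2\,{\rm d}x<Q.$$

The model therefore belongs to $\mathcal M_n$ with prior probability tending to one.

(g) *Its Fisher information.* Denote a directional derivative by a dot, and put $x=\Sigma_0\dot\theta$. We have

$$\|\dot OO^*-\dot{\mathcal A}\|_{\rm H}+\|\dot\Omega_\theta\|+\sum_{l\le q}\|\Sigma_0\dot h_l\|=o(\|x\|),$$

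because $\|\mathcal A\|$, $\|\Pi(\beta^0+\theta)\|$ and $\|\Sigma_0\Pi\|$ tend to zero.

For a Hilbert–Schmidt operator $G'$ and a bounded kernel $\Sigma'$, both the kernel of $G'\Sigma'$ and its diagonal have $L^2$ norm at most $\|G'\|_{\rm H}\|\Sigma'\|_\infty$. Now $\dot\Sigma^\theta$ is $\dot OO^*\Sigma^\theta$ plus its adjoint. Thus, with $\gamma^\theta=\Sigma^\theta\beta^\theta$ and up to errors $o(\|x\|)$ in $L^2$, including on the diagonal,

$$\dot\Sigma^\theta(t,t')=\sum_{l\le q}\{\dot h_l(t)\phi_l(t')+\phi_l(t)\dot h_l(t')\},\qquad\dot\gamma^\theta=x+\sum_{l\le q}\dot h_l\langle\phi_l,\beta^0\rangle.$$

To this accuracy, $\dot\vartheta$ is a sum of $N$ directions. The $j$th is the direction in (11), with measurement $j$ in place of the first, and with parameters $x(T_j)$, $g=\sum_l\dot h_l(T_j)\phi_l$ and $d=2g(T_j)$.

Put $v=(x^{\rm T},\dot h_1,\ldots,\dot h_q)^{\rm T}$. By continuity of the information in (5), the information from one subject in this direction is

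$$\int v(t)^{\rm T}H_1(t)v(t)\,{\rm d}t+\iint v(t)^{\rm T}H_2(t,t')v(t')\,{\rm d}t\,{\rm d}t'+o(\|x\|^2),$$

where $H_1$ and $H_2$ are fixed bounded matrix functions, arising from equal and unequal $j$. The second integral is $o(\|x\|^2)$, since its kernel defines a compact operator, $v=\Pi v$, and $\Pi\to0$ strongly.

With $\Phi=(I_K,g_1,\ldots,g_q)^{\rm T}$, we have $\Phi^{\rm T}H_1\Phi=J_q$ by the definition of the $g_l$. Also

$$n^{1/2}v=\Pi M_\Phi u_s^0M_{J_q^{-1/2}}\dot z.$$

Lemma A4(i) now shows that the information operator for $z$ from the whole sample, averaged over the prior, satisfies $\mathcal I\approx(u_s^0)^2$.

(h) *The lower bound.* The multivariate van Trees inequality (Gill & Levit, 1995) states that every estimator of $\theta=Gz$ has Bayes risk at least $\mathrm{tr}\{G(i_0I+\mathcal I)^{-1}G^*\}$. By the resolvent identity and Lemma A4(i),

$$E\|\hat\theta-\theta\|^2\ge\frac{s^{2a+1}}{nA^2}\Big\{\tau_q\int_0^1\frac{x^{2a}u(x)^2}{i_0+u(x)^2}\,{\rm d}x+o(1)\Big\}.\tag{A12}$$

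Put $\mathcal L\theta=\sum_k(\theta_k\otimes\beta_k^0+\beta_k^0\otimes\theta_k)$. Since $\|O-I\|=o(s^{-p})$ and $\|\Pi\beta^0\|\to0$, the true projector $P_\theta$ satisfies

$$\|P_\theta-P_0-\mathcal L\theta\|_{\rm H}=o(s^{-p}).$$

Moreover $\|\mathcal L\theta\|_{\rm H}^2=\{2+o(1)\}\|\theta\|^2$ uniformly on $\mathcal W^K$.

Given an estimator $P'$, define $\hat\theta$ by projecting $P'-P_0$ onto the convex set $\{\mathcal L\theta:\theta\in\mathcal W^K,\ \|\theta\|\le Cs^{-p}\}$. Then $\|\hat\theta-\theta\|=O(s^{-p})$ and

$$\|P'-P_\theta\|_{\rm H}^2\ge2\|\hat\theta-\theta\|^2-o(s^{-2p}).$$

Models outside $\mathcal M_n$ have vanishing prior probability, so they contribute $o(s^{-2p})$ to the left side of (A12). The maximal risk of $P'$ over $\mathcal M_n$ is therefore at least twice the right side of (A12), up to $o(s^{-2p})$.

Finally, after $n\to\infty$, let $i_0\downarrow1$, $q\to\infty$ and $u(x)^2\uparrow x^{-p}-1$ on $(0,1]$. Lemma A5(ii) and (A4) give the lower bound $\{1-o(1)\}R_n$. □
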